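# A Short Proof of the Smoothness of Value Functions for One-Dimensional Controlled Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strulovici and Szydlowski showed that the value function of a discounted, time-homogeneous control problem with a one-dimensional diffusion state is twice continuously differentiable, and is the only solution of the HJB equation with linear growth. They assume a compact action set, primitives that are continuous in the action and Lipschitz in the state, a volatility bounded away from zero, and a drift whose growth rate is below the discount rate. We give a short proof of their theorem under the same assumptions, for bounded and unbounded intervals and with strong solutions throughout. Beyond elementary analysis, it uses only Itô's formula and the textbook theorems on ordinary and stochastic differential equations with Lipschitz coefficients.

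**Keywords:** Optimal Control, HJB Equation, Shooting Method, Strong Solution, Hysteresis.

**JEL Classification:** C61

## 1 Introduction

Continuous-time models of growth, contracting and experimentation can seldom be solved in closed form. Their predictions are usually read off the Hamilton-Jacobi-Bellman (HJB) equation, which presupposes that the value function has two derivatives. For a one-dimensional state, Theorem 1 of Strulovici and Szydlowski (2012), henceforth SS, justifies this practice under compactness, Lipschitz, growth and nondegeneracy conditions on the primitives.¹ This paper gives a simpler proof of that theorem.

There are two things to do: solve the HJB equation, and show that admissible controls come arbitrarily close to the payoff that the solution promises. SS solve the equation by shooting. They compare trajectories with those of an auxiliary equation and follow their last contact with the boundary of a planar region. For unbounded intervals they add, after Schrader (1969), a Nagumo-type derivative bound, the Arzelà-Ascoli theorem and a diagonal extraction. To build controls, they apply the measurable maximum theorem and freeze the resulting selection on a grid. The volatility is then discontinuous in the state, and admissibility rests on the theorems of Nakao (1972) and Yamada and Watanabe (1971).

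We keep their plan but need none of these devices. Existence comes from one inequality: raising the initial slope of a solution raises its later values at least proportionally. This solves every two-point boundary value problem. It also bounds the initial slopes as the interval grows, so the passage to an unbounded interval only requires a convergent subsequence in $\mathbb R^2$.²

The larger saving concerns controls. Our agent picks an action that loses less than $\varepsilon$ in the HJB equation, holds it until the loss reaches $2\varepsilon$, and then picks again. Her loss never exceeds $2\varepsilon$, and her switching times cannot accumulate because the state moves continuously. Every stochastic equation that we solve is Lipschitz in the state.³

Other routes to smoothness also require more. Krylov (1980, Chapter 1) treats bounded intervals with convex action sets. The viscosity approach first links the value function to the equation, through the dynamic programming principle or the stochastic Perron method.⁴ Regularity can then be obtained by comparison with the solution of a two-point boundary value problem, as in the one-dimensional case of de Feo (2025, Proposition 3.2). That route still has to solve the boundary value problem, in addition to the viscosity theory.

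Section 2 sets out the model, Section 3 states and proves the theorem, and Section 4 concludes. The Appendix states the two textbook existence theorems that we use. No result of SS is invoked.

---

¹ A revised version appeared as Strulovici and Szydlowski (2015). Our numbering and descriptions refer to the 2012 paper. Its separate results on optimal stopping and on exactly optimal controls are not considered here.

² A linear lower bound on the shooting map is a classical way to solve boundary value problems; see Keller (1966). Lemmas 7 and 9 of SS contain related estimates. Taking limits of solutions through their initial data is also standard (Hartman, 2002). Our function $b$ below is a smooth version of the barrier in Lemma 6 of SS.

³ The two-threshold rule is the hysteresis switching of adaptive control; see Morse, Mayne and Goodwin (1992). Controls that are piecewise constant in time are classical (Krylov, 1980, Chapter 3), as is holding an action until the state leaves a small neighborhood (see, e.g., Bayraktar and Sîrbu, 2013). Our contribution is to combine these known ideas into a short proof of the whole theorem.

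⁴ See Fleming and Soner (1993) for the former, and Bayraktar and Sîrbu (2013) and Rokhlin (2014) for the latter.

## 2 The Control Problem

Let $B$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions. Fix a discount rate $r>0$ and a closed interval $\mathcal X\subset\mathbb R$ with endpoints $-\infty\le\underline x<\bar x\le+\infty$. Under a control $A$ with values in an action set $\mathcal K$, the state $X=X^A$ obeys

$$dX_t=\mu(X_t,A_t)\,dt+\sigma(X_t,A_t)\,dB_t,\qquad X_0=x\in\mathcal X. \tag{1}$$

The control is *admissible* if it is progressively measurable⁵ and (1) has a unique strong solution. With $\kappa=\inf\{t:X_t\notin(\underline x,\bar x)\}$, the expected payoff and the value function are

$$v(x,A)=E\left[\int_0^\kappa e^{-rt}f(X_t,A_t)\,dt+e^{-r\kappa}g(X_\kappa)\right],\qquad v(x)=\sup_{A\text{ admissible}}v(x,A).$$

Here $g$ assigns a real number to each finite endpoint of $\mathcal X$, and the terminal term is zero when $\kappa=\infty$. The assumptions are those of SS.

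**Assumption 1.** *$\mathcal K$ is a nonempty compact metric space.*

**Assumption 2.** *The functions $\mu,\sigma,f$ are continuous in $a$ and Lipschitz in $x$, with a Lipschitz constant independent of $a$.*

**Assumption 3.** *For some constants $K_1^\mu$, $K_2^\mu<r$, $K^\sigma$, $K^f$ and $\underline\sigma>0$, we have on $\mathcal X\times\mathcal K$*

$$|\mu|\le K_1^\mu+K_2^\mu|x|,\qquad \underline\sigma\le|\sigma|\le K^\sigma(1+|x|),\qquad |f|\le K^f(1+|x|).$$

Assumption 2 makes $\mu,\sigma,f$ jointly continuous. We may take $K_2^\mu\ge0$ and $K^f>0$.

Extend $\mu,\sigma,f$ to all $x\in\mathbb R$ by evaluating them at the nearest point of $\mathcal X$. This changes nothing up to time $\kappa$. The assumptions now hold on $\mathbb R$, with the same $K_2^\mu$ and possibly larger $K_1^\mu,K^\sigma,K^f$. By Fact B of the Appendix, every progressively measurable $\mathcal K$-valued process is then admissible.

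For $u\in C^2(\mathbb R)$, write

$$\mathcal L^au(x)=ru(x)-\mu(x,a)u'(x)-\tfrac12\sigma^2(x,a)u''(x).$$

Given an admissible control, the stopping times $\theta_n=n\wedge\inf\{t:|X_t|\ge n\}$ increase to infinity. For any stopping time $\tau\le\theta_n$, Itô's formula gives

$$u(x)=E\left[\int_0^\tau e^{-rt}\mathcal L^{A_t}u(X_t)\,dt+e^{-r\tau}u(X_\tau)\right], \tag{2}$$

because the integrand of the stochastic integral is bounded before $\theta_n$.

---

⁵ SS say "adapted," leaving implicit the joint measurability needed to define the integrals. A measurable adapted process has a progressively measurable modification (Karatzas and Shreve, 1998, Proposition 1.1.12), which produces the same state and payoff.

## 3 Smoothness of the Value Function

The HJB equation and its boundary conditions are

$$\min_{a\in\mathcal K}\,\{\mathcal L^aw(x)-f(x,a)\}=0, \tag{3}$$

$$w=g\ \text{ at each finite endpoint of }\mathcal X. \tag{4}$$

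A *solution of (3)–(4)* is a continuous function on $\mathcal X$ that satisfies (4), and is twice differentiable and satisfies (3) on $(\underline x,\bar x)$. A function has *linear growth* if its absolute value is at most a constant times $1+|x|$ on $\mathcal X$.

**Theorem 1 (Strulovici and Szydlowski).** *Let Assumptions 1–3 hold. Then:*

*i) $v$ is finite, with linear growth.*

*ii) Problem (3)–(4) has a $C^2$ solution with linear growth.*

*iii) Every solution of (3)–(4) with linear growth coincides with $v$.*

In particular, $v$ is $C^2$ and satisfies the HJB equation. We prove the three parts in order.

### 3.1 A Bound on Payoffs

Let

$$b(x)=c_0+c_1\sqrt{1+x^2},\qquad c_1=\frac{K^f}{r-K_2^\mu}.$$

We have $|b'|\le c_1$ and $0<b''\le c_1/(1+x^2)$, while $\frac12\sigma^2\le(K^\sigma)^2(1+x^2)$. Hence

$$\mathcal L^ab(x)\ge rc_0+c_1\big(r|x|-K_1^\mu-K_2^\mu|x|-(K^\sigma)^2\big).$$

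We can therefore fix $c_0>0$ so large that $b\ge|g|$ at the finite endpoints of $\mathcal X$ and

$$\mathcal L^ab(x)\ge K^f(1+|x|)\ge|f(x,a)|\qquad\text{on }\mathbb R\times\mathcal K. \tag{5}$$

**Lemma 1.** *For every $x\in\mathcal X$ and every admissible control,*

$$E\left[\int_0^\kappa e^{-rt}K^f(1+|X_t|)\,dt+e^{-r\kappa}|g(X_\kappa)|\right]\le b(x).$$

*Proof.* Apply (2) to the positive function $b$ with $\tau=\theta_n\wedge\kappa$, use (5), and let $n\to\infty$ by Fatou's lemma. ∎

Thus every expected payoff is well defined, and $|v|\le b$. This proves Part i).

### 3.2 Existence of a Smooth Solution

Equation (3) says that the expression in braces is nonnegative for all actions and zero for some action. Dividing that expression by $\frac12\sigma^2(x,a)$ preserves both properties. So, as in SS, (3) is equivalent to

$$w''+H(x,w,w')=0,\qquad H(x,p,q)=\max_{a\in\mathcal K}\frac{2\big(f(x,a)-rp+\mu(x,a)q\big)}{\sigma^2(x,a)}. \tag{6}$$

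The function $H$ is continuous, being the maximum of a jointly continuous function over a compact set. It is nonincreasing in $p$. For $x$ in a compact interval it is uniformly Lipschitz in $(p,q)$, being a maximum of affine functions with bounded slopes.

By Fact A of the Appendix, a value and a slope at one point determine a unique solution of (3) on all of $\mathbb R$. This solution is $C^2$, and its value at any point is continuous in the initial value and slope.

**Lemma 2.** *Fix $y<z$, and let $w_{p,q}$ be the solution of (3) with value $p$ and slope $q$ at $y$. There is a constant $\gamma>0$ such that*

$$w_{p,q}(z)-w_{p,\tilde q}(z)\ge\gamma\,(q-\tilde q)\qquad\text{for all $p$ and all }q>\tilde q. \tag{7}$$

*Consequently, (3) has a solution with any prescribed values at $y$ and $z$.*

*Proof.* Put $w=w_{p,q}$, $\tilde w=w_{p,\tilde q}$ and $d=w-\tilde w$, so that $d(y)=0<d'(y)$. Let $L$ be a Lipschitz constant of $H$ in its last argument for $x\in[y,z]$. On $[y,z]$, up to the first zero of $d'$ if there is one, we have $d\ge0$ and hence

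$$d''=H(x,\tilde w,\tilde w')-H(x,w,w')\ge H(x,w,\tilde w')-H(x,w,w')\ge-Ld'.$$

So $e^{Lx}d'(x)$ is nondecreasing there, which rules out such a zero. It follows that $d'\ge e^{-L(z-y)}(q-\tilde q)$ on $[y,z]$, and (7) holds with $\gamma=(z-y)e^{-L(z-y)}$.

By (7), the continuous map $q\mapsto w_{p,q}(z)$ is unbounded above and below, so it takes every real value. ∎

**Lemma 3.** *If a solution $w$ of (3) on $\mathbb R$ satisfies $|w|\le b$ at both ends of a compact interval, it does so on the whole interval.*

*Proof.* Otherwise one of the functions $u=\pm w-b$ has a positive maximum at an interior point $x$. There, $\mathcal L^au(x)\ge ru(x)>0$ for every $a$. But an action attaining the minimum in (3) gives $\mathcal L^au(x)=\pm f(x,a)-\mathcal L^ab(x)\le0$, by (5). ∎

**Proof of Part ii).** Choose compact intervals $[y,z]=\mathcal X_1\subset\mathcal X_2\subset\cdots$, with $y<z$, whose union is $\mathcal X$ and each of which contains the finite endpoints of $\mathcal X$. Lemma 2 provides a solution $w_n$ of (3) on $\mathbb R$ that satisfies (4) and vanishes at any other endpoint of $\mathcal X_n$. By Lemma 3, $|w_n|\le b$ on $\mathcal X_n$.

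Write $w_n=w_{p_n,q_n}$, with initial data at $y$. Then $|p_n|\le b(y)$, and (7) gives

$$\gamma|q_n|\le|w_n(z)-w_{p_n,0}(z)|\le b(z)+\max_{|p|\le b(y)}|w_{p,0}(z)|.$$

Hence a subsequence of $(p_n,q_n)$ converges to some $(p,q)\in\mathbb R^2$. Along it, $w_n$ converges pointwise to $w_{p,q}$, a $C^2$ solution of (3). The limit inherits (4) and the bound $|w_{p,q}|\le b$ on $\mathcal X$. ∎

### 3.3 Identification with the Value Function

Let $w$ be any solution of (3)–(4) with linear growth. By the uniqueness in Fact A, it agrees on $(\underline x,\bar x)$, and so by continuity on $\mathcal X$, with a $C^2$ solution of (3) on $\mathbb R$. Call this extension $w$ as well, and define the *loss* of action $a$ in state $y$ by

$$\ell(y,a)=\mathcal L^aw(y)-f(y,a).$$

The loss is continuous on $\mathbb R\times\mathcal K$, and $\min_a\ell(y,a)=0$ for every $y$. The next lemma is the usual verification identity.

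**Lemma 4.** *For every $x\in\mathcal X$ and every admissible control $A$,*

$$w(x)=v(x,A)+E\int_0^\kappa e^{-rt}\ell(X_t,A_t)\,dt.$$

*Proof.* Fix $T<\infty$, apply (2) to $w$ with $\tau=\theta_n\wedge T\wedge\kappa$, and write $\mathcal L^aw=f+\ell$. Let $n\to\infty$. The term in $\ell$ converges monotonically. The terms in $f$ and $w$ are dominated by a multiple of $1+\sup_{t\le T}|X_t|$, which is integrable by Fact B. Using (4), we obtain

$$w(x)=E\left[\int_0^{T\wedge\kappa}e^{-rt}(f+\ell)(X_t,A_t)\,dt+e^{-r\kappa}g(X_\kappa)\mathbf 1_{\kappa\le T}\right]+E\left[e^{-rT}w(X_T)\mathbf 1_{T<\kappa}\right].$$

By Lemma 1 and the linear growth of $w$, the last expectation is an integrable function of $T\in[0,\infty)$. It therefore tends to zero along some sequence $T_j\to\infty$. Pass to the limit along this sequence, by monotone convergence for $\ell$ and by dominated convergence, using Lemma 1, for $f$ and $g$. ∎

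It remains to find a control whose loss stays small.

**Lemma 5.** *For every $x\in\mathcal X$ and $\varepsilon>0$, there is an admissible control such that, almost surely, $\ell(X_t,A_t)\le2\varepsilon$ for all $t\ge0$.*

*Proof.* Take a dense sequence $a_1,a_2,\ldots$ in $\mathcal K$, and let $\alpha(y)$ be its first term with $\ell(y,a_j)<\varepsilon$. Such a term exists by continuity of $\ell$. The map $\alpha$ is Borel because the sets $\{y:\ell(y,a_j)<\varepsilon\}$ are open.

Start with $\tau_0=0$ and the constant control $A^0\equiv\alpha(x)$. Given $\tau_k$ and $A^k$, with state $X^k$, set

$$\tau_{k+1}=\inf\{t\ge\tau_k:\ell(X^k_t,A^k_t)\ge2\varepsilon\},\qquad
A^{k+1}_t=\begin{cases}A^k_t,&t<\tau_{k+1},\\ \alpha(X^k_{\tau_{k+1}}),&t\ge\tau_{k+1},\end{cases}$$

where $\inf\emptyset=\infty$. Inductively, $A^k$ is adapted and right-continuous, hence admissible. It is constant from $\tau_k$ on, so its loss is continuous from then on and $\tau_{k+1}$ is a stopping time.

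Let $\tau_\infty=\lim_k\tau_k$. Define $A_t=A^k_t$ for $\tau_k\le t<\tau_{k+1}$, and $A_t=a_1$ for $t\ge\tau_\infty$. This control is also adapted and right-continuous. By Fact B it is admissible, and its state $X$ is continuous on all of $[0,\infty)$.

Since $A=A^k$ before $\tau_{k+1}$, we have $X=X^k$ up to $\tau_{k+1}$ (see the Appendix). Thus $\ell(X_t,A_t)\le2\varepsilon$ for $t<\tau_\infty$, and the action held on $[\tau_k,\tau_{k+1})$ is $\alpha_k=\alpha(X_{\tau_k})$.

On the event $\tau_\infty<\infty$, the construction gives

$$\ell(X_{\tau_{k+1}},\alpha_k)-\ell(X_{\tau_k},\alpha_k)>\varepsilon\qquad\text{for every }k,$$

while $X_{\tau_k}\to X_{\tau_\infty}$. This contradicts the uniform continuity of $\ell$ on compact subsets of $\mathbb R\times\mathcal K$. Hence $\tau_\infty=\infty$ almost surely. ∎

**Proof of Part iii).** Since $\ell\ge0$, Lemma 4 gives $w(x)\ge v(x)$. Applied to the control of Lemma 5, it gives

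$$w(x)\le v(x,A)+2\varepsilon/r\le v(x)+2\varepsilon/r.$$

Letting $\varepsilon\to0$ yields $w=v$ and completes the proof of Theorem 1. ∎

**Why are strong solutions easy to obtain here?** A Markov rule that changes action at a cutoff switches infinitely often as the diffusion oscillates around that cutoff. The state and the control must then be found simultaneously, from an equation with discontinuous coefficients. The gap between $\varepsilon$ and $2\varepsilon$ separates the switches, so each piece of the control is known before the corresponding piece of the state is constructed. The resulting controls, unlike those of SS, are generally not Markov. Theorem 1 does not require them to be.

**Remark 1.** SS note that the restriction $K_2^\mu<r$ can be dropped when $f$ is bounded. The proof above covers this variant, with boundedness in place of linear growth in all three parts of the theorem. Take for $b$ a constant with $rb\ge\sup|f|$ and $b\ge|g|$, and replace $K^f(1+|\cdot|)$ by $\sup|f|$ in (5) and Lemma 1. The last expectation in the proof of Lemma 4 is then $O(e^{-rT})$, and nothing else changes.

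## 4 Conclusion

The proof shows what each hypothesis does. The condition $K_2^\mu<r$ produces the function $b$, which bounds both payoffs and solutions. The single state variable and the nonvanishing volatility turn the HJB equation into the ordinary differential equation (6), whose solutions are smooth and form a two-parameter family.

Lemma 5 uses neither the dimension of the state nor the lower bound on volatility. Its switching rule is therefore available in other problems with compact action sets and Lipschitz dynamics, once a classical solution of the HJB equation is known on the whole space.

## Appendix: Two Standard Results

**Fact A (Picard-Lindelöf).** *Let $H:\mathbb R^3\to\mathbb R$ be continuous and, for each compact interval $\mathcal I$, Lipschitz in $(p,q)\in\mathbb R^2$ uniformly over $x\in\mathcal I$. Then the problem*

$$w''+H(x,w,w')=0,\qquad w(y)=p,\quad w'(y)=q$$

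*has exactly one solution on each open interval containing $y$, including $\mathbb R$. The solution is $C^2$, and $w(x)$ is continuous in $(p,q)$ for each $x$.*

See Hartman (2002, Chapters II, III and V).

**Fact B (Itô).** *Let $m(t,\omega,y)$ and $s(t,\omega,y)$ be progressively measurable for each $y\in\mathbb R$, Lipschitz in $y$ uniformly over $(t,\omega)$, and bounded at $y=0$. Then*

$$dY_t=m(t,Y_t)\,dt+s(t,Y_t)\,dB_t,\qquad Y_0=x$$

*has a continuous adapted solution on $[0,\infty)$, unique up to indistinguishability, and $E\sup_{t\le T}Y_t^2<\infty$ for every $T<\infty$.*

See Krylov (1980, Section 2.5) or Pham (2009, Section 1.3).

We apply Fact B with $m(t,y)=\mu(y,A_t)$ and $s(t,y)=\sigma(y,A_t)$ for a given process $A$. If two controls agree before a stopping time $\tau$, their states stopped at $\tau$ solve the same equation, with these coefficients multiplied by $\mathbf 1_{t<\tau}$. By uniqueness, the two states agree up to and including $\tau$.
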